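# When Does Anticipating Gaming Incentivize Improvement? Exact Conditions in Strategic Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

People who face an algorithmic decision can respond by manipulating their features or by improving their qualifications. For a model in which both actions have random effects, Alhanouti and Naghizadeh (2025) state sufficient conditions under which a firm that anticipates these responses raises its threshold, deters manipulation by unqualified agents, and induces more improvement. We replace their conditions with necessary and sufficient ones. The criterion covers asymmetric and unbounded feature distributions, and lets qualified and unqualified agents have different response types. For a given qualification rate and given payoffs, we also identify a critical payoff ratio that determines whether improvement increases, and a sign test that determines whether the threshold can fall. An explicit example shows that the earlier conditions, as stated, are not sufficient.

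## 1 Introduction

Classifiers used in lending, hiring and admissions change the behavior of the people they evaluate. Some applicants become better qualified (*improvement*), while others only make their records look better (*manipulation*). A firm that foresees this will choose a different classifier from one that does not, and so will induce different behavior.

Alhanouti and Naghizadeh (2025), cited below as [AN], compare these two firms in a Stackelberg game. Their main result, Proposition 8, asserts that the strategic firm:

- sets a higher threshold;
- faces less manipulation by unqualified agents;
- faces more manipulation by qualified agents;
- induces more improvement by both.

The proposition assumes symmetric and bounded features, a response type shared by all agents, and five further conditions. None of its hypotheses involves the qualification rate or the firm's payoffs, so it asserts the conclusions for all values of these parameters.

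This paper determines when that assertion is true. In Theorem 4, we show that it holds if and only if it passes a test at two pairs of thresholds, which do not depend on those parameters. We assume unimodal features and single-peaked impact curves. The proof in [AN] also relies on single-peakedness, and Lemma 2 establishes it for two broad classes of models.

The main difficulty is that acceptance is not monotone in an agent's initial feature. An agent far from the threshold may improve and pass surely, while a closer agent manipulates and fails. First-order conditions therefore need not identify the optimum. We instead prove a global comparison (Lemma 3), which gives our first takeaway: *a strategic firm lowers its threshold only if doing so increases improvement by unqualified agents.*

We then fix the parameters. Theorem 6 covers all three response types of [AN], including the one omitted from their proposition. It shows that unqualified agents improve more when the payoff ratio is above a critical value, and do not when it is below. It also characterizes when the threshold falls. Section 7 gives an instance that meets the hypotheses of Proposition 8 and in which the threshold does fall, so our results correct that proposition as well as extend it.

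## 2 Related Work

Several works compare strategic and non-strategic thresholds. With deterministic manipulation, the strategic threshold is the higher one (Milli et al., 2019). Shrivastava et al. (2026) let labels follow the changed features, and place the optimal threshold between the non-strategic and manipulation-only ones. In these models agents do not choose between two actions with uncertain effects.

Zhang et al. (2022) compare the two firms when agents manipulate by imitating qualified agents. Xie et al. (2024) add improvement to that model. They show that the strategic threshold can be the lower one, and study the effect of weighting improvement more heavily (their Theorem 4.1 and Proposition 4.2). Their agents act without knowing their own features, and the conditions in those two results are sufficient rather than exact.

Our model, response types and impact curves come from [AN]. Lemma 2 is a strict version of Ibragimov's (1956) theorem that convolution with a log-concave density preserves unimodality, and its proof uses standard sign-change arguments (Karlin, 1968). The cutoff for improvement in Theorem 6 uses the usual revealed-preference argument of monotone comparative statics (Topkis, 1978).

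## 3 Problem Setting and Preliminaries

Without a fairness constraint, the firm treats each demographic group separately. We therefore fix one group.

### 3.1 The agents

An agent has a label $y\in\{0,1\}$ and a feature $x\in\mathbb R$ with density $G^y$. A fraction $\alpha\in(0,1)$ of agents is qualified ($y=1$).

**Assumption 1.** Each $G^y$ is continuous, and is positive exactly on a possibly unbounded interval $(\underline x^y,\overline x^y)$. It is *unimodal*: on this interval it strictly increases up to a mode $\mu^y$ and then strictly decreases. Further, $\underline x^0\le\underline x^1<\overline x^0\le\overline x^1$, and $G^1/G^0$ increases strictly from $0$ to $\infty$ on the *overlap* $O=(\underline x^1,\overline x^0)$.

Assumption 3 of [AN] requires symmetric, boundedly supported densities with
$$\mu^0<\underline x^1<\overline x^0<\mu^1. \tag{1}$$
All continuous unimodal densities of that kind satisfy Assumption 1.

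### 3.2 Agents' strategic actions

The firm accepts agents whose final feature is at least a threshold $\theta$. An agent can do nothing, manipulate at cost $C_M$, or improve at cost $C_I$. Both costly actions add a bounded, nonnegative random boost to the feature, with density $\tau_M$ or $\tau_I^y$. Improvement also sets the label to $1$.

Let $p_M(d)$ and $p_I^y(d)$ be the probabilities that these boosts are at least $d$, and let $\underline b_M$ and $\underline b_I^y$ be the left ends of their supports. Agents maximize acceptance probability minus cost, and break ties toward the cheaper action.

**Assumption 2.** We have $0<C_M<C_I<1$ and $p_M\le p_I^0\le p_I^1$. In addition, either $p_I^0=p_I^1$ or $\overline x^0\le\mu^1$.

Apart from excluding $C_M=0$ and $C_M=C_I$, this follows from Assumptions 2–4 of [AN].

### 3.3 The firm's utility

The firm gains $u_+>0$ from each accepted agent whose final label is $1$, and loses $u_->0$ from each other accepted agent. Put
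$$\lambda=\frac{u_+\alpha}{u_-(1-\alpha)},\qquad \kappa=\frac{u_+}{u_-}.$$
The non-strategic firm's threshold, denoted $\theta^U$ in [AN] and $t$ here, is the point of $O$ with $G^0(t)=\lambda G^1(t)$. As the *parameters* $(\alpha,u_+,u_-)$ vary, the pair $(t,\kappa)$ ranges over all of $O\times(0,\infty)$.

## 4 Agents' Strategic Behavior

A best response depends only on the label and the distance $d=\theta-x$. Let $L=\min\{d:p_M(d)\le C_M\}$ be the distance at which manipulation stops being profitable. We assume that each label has one of the three response types of [AN]. The two labels may have different types.

| Type | Manipulates at distances | Improves at distances |
|---|---|---|
| 1 | $(0,r^y)$ | $(r^y,e^y)$, with $e^y\ge L$ |
| 2 | $(0,r^y)\cup(e^y,L)$ | $(r^y,e^y)$, with $e^y<L$ |
| 3 | $(0,L)$ | none; we set $r^y=e^y=L$ |

Let $m^y$ equal $p_M$ on the manipulation region, and let $i^y$ equal $p_I^y$ on the improvement region. Both vanish elsewhere. Put $f^y=\mathbf 1_{\{d\le0\}}+m^y$, so that $a^y=f^y+i^y$ is the acceptance probability.

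Improvement is chosen only where $p_M<1-(C_I-C_M)$. A qualified agent improves at every distance at which an unqualified agent does. Hence
$$\underline b_M<r^1\le r^0,\qquad a^1\ge a^0,\qquad a^1=a^0\text{ on }(-\infty,r^1). \tag{2}$$
If the unqualified improve at all and $r^0<\underline b_I^0$, then $i^0=1$ on $(r^0,\underline b_I^0)$. Indeed, on this interval the payoff from improving is constant and the payoff from manipulating is nonincreasing.

### 4.1 Post-strategic population statistics

The four *impact curves* of [AN] are the convolutions
$$\Psi^y=G^y*m^y,\qquad \Phi^y=G^y*i^y .$$
At $\theta$, they give the fractions of label-$y$ agents accepted through manipulation and through improvement. We also use $A=G^1*a^1$, the acceptance rate of initially qualified agents, and $F=G^0*f^0$, the fraction of unqualified agents accepted without improving.

For a kernel $k$ of bounded variation, $G^y*k$ is continuously differentiable, with
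$$(G^y*k)'(\theta)=\int G^y(\theta-d)\,\mathrm dk(d)=\int k(\theta-x)\,\mathrm dG^y(x). \tag{3}$$
Except for $m^y$ in Type 2, every nonzero impact kernel has the form $k=p\,\mathbf 1_{(s,e)}$, where $p$ is $p_M$ or $p_I^y$. For such a kernel and continuous $g$,
$$\int g\,\mathrm dk=\int\big(g(s)-g(d)\big)\,\mathrm d\nu(d), \tag{4}$$
where $\nu$ is the boost distribution restricted to $(s,e)$, plus an atom of mass $p(e)>0$ at $e$.

**Definition 1.** An impact curve $K$ is *single-peaked* if, whenever $K(\theta)>0$ and $K'(\theta)\le0$, we have $K'(\theta')\le0$ for all $\theta'>\theta$, with strict inequality when $\theta'\le\overline x^0$. If $K\not\equiv0$, its *peak* is the infimum of such $\theta$.

Before its peak, such a curve is nondecreasing, and strictly increasing where positive. After its peak it is nonincreasing, and strictly decreasing up to $\overline x^0$.

**Lemma 2.** *Let $K$ be an impact curve of label $y$ with kernel $p\,\mathbf 1_{(s,e)}$.*

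*(a) $K$ increases on $(-\infty,\mu^y+s]$ and decreases on $[\mu^y+e,\infty)$. Each comparison is strict unless both values are zero.*

*(b) $K$ is single-peaked if $G^y$ is strictly log-concave on its support, or if $p$ is log-concave.*

The proof is in Appendix A.1. Uniform and truncated Gaussian boosts, which are the ones used in [AN], have log-concave $p$. For these boosts, part (b) places no further restriction on the features.

## 5 The Firm's Optimal Policy

After division by $u_-(1-\alpha)$, the strategic firm's utility is
$$V=W+\kappa\Phi^0,\qquad W=\lambda A-F .$$
We let $\hat\theta$ be its smallest maximizer. When $\overline x^0$ is finite, define
$$\theta_+=\text{the smallest maximizer of }A\text{ on }[\overline x^0+r^0,\infty).$$
This point exists because $A$ is continuous, nonnegative, and tends to $0$ at $+\infty$.

**Lemma 3.** *Under Assumptions 1 and 2, for any response types:*

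*(a) $\hat\theta$ exists, and $\hat\theta>\min\{t+\underline b_M,\ \mu^0+r^0\}$.*

*(b) If $\hat\theta\le t+\underline b_M$, then $(\Phi^0)'(\hat\theta)<0$, and $\Phi^0(\hat\theta)>\Phi^0(\theta)$ for all $\theta\in(\hat\theta,t+\underline b_M]$.*

*(c) If $\overline x^0<\infty$ and the unqualified are not of Type 2, then $\hat\theta\le\theta_+$.*

The proof is in Appendix A.2. Intuitively, up to $t+\underline b_M$ the agents at risk of rejection are unprofitable on average unless they improve. The only reason to stop raising the threshold in that range is the loss of agents who would have improved.

Let $\varphi$ be the largest maximizer of $\Phi^0$, with $\varphi=\infty$ if $\Phi^0\equiv0$. If $\Phi^0$ is single-peaked, its derivative is nonnegative up to $\varphi$, and part (b) gives
$$\hat\theta>\min\{t+\underline b_M,\ \varphi\}. \tag{5}$$

## 6 Effects of Anticipating Strategic Behavior

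Assumptions 1 and 2 hold throughout this section. The conclusions of Proposition 8 of [AN] are:

- **(i)** $\hat\theta>t$;
- **(ii)** $\Psi^0(\hat\theta)<\Psi^0(t)$;
- **(iii)** $\Psi^1(\hat\theta)>\Psi^1(t)$;
- **(iv)** for $y=0,1$, $\Phi^y(\hat\theta)>\Phi^y(t)$, unless both sides are zero.

We have added the proviso in (iv). Under the hypotheses of Theorem 4, the strict version never holds for all parameters (see Appendix A.3).

Let $\psi$ be the peak of $\Psi^0$, and put
$$\theta_-=\min\{\underline x^1+\underline b_M,\ \varphi\}.$$
None of $\psi,\theta_-,\theta_+$ depends on the parameters. Our main result is the following.

**Theorem 4.** *Suppose that each label is of Type 1 or Type 3, and that the impact curves are single-peaked. Then (i)–(iv) hold for all $\alpha,u_+,u_-$ if and only if the overlap $O$ is bounded and*
$$\theta_-\ge\psi,\qquad \Psi^0(\theta_-)\le\Psi^0(\underline x^1), \tag{C1}$$
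$$K(\theta_+)\ge K(\overline x^0)\quad\text{for each }K\in\{\Psi^1,\Phi^0,\Phi^1\}. \tag{C2}$$
*In that case $\max\{t,\theta_-\}<\hat\theta\le\theta_+$, and the infimum and supremum of $\hat\theta$ over all parameters are $\theta_-$ and $\theta_+$.*

The proofs for this section are in Appendix A.3. The two conditions describe two extreme firms:

- A firm that mainly fears losing qualified agents moves its threshold from $\underline x^1$ to as low as $\theta_-$. This is the hardest case for deterring manipulation.
- A firm that mainly fears accepting unqualified agents moves from $\overline x^0$ to as high as $\theta_+$. This is the hardest case for keeping the threshold within the agents' reach.

For example, if both labels are of Type 3, then $\theta_-=\underline x^1+\underline b_M$ and $\theta_+=\overline x^0+L$. Only the overlap has to be bounded, so the two outer tails may be infinite.

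There is also a sufficient condition that uses only the endpoints and modes of the densities, and does not need single-peaked curves.

**Corollary 5.** *Suppose that each label is of Type 1 or Type 3, and that*
$$\mu^0+r^0\le\underline x^1,\qquad \overline x^0+r^0+e^1\le\mu^1.$$
*If the unqualified are of Type 1, suppose also that $\overline x^0-\underline x^0\le\underline b_I^0-r^0$. Then (i)–(iv) hold for all parameters.*

Theorem 4 shows that for some distributions, such as Gaussians with equal variances, the conclusions must depend on the parameters. To describe this dependence, fix $t$ and define
$$D=(\Phi^0)'(t),\qquad S=\{\theta:\Phi^0(\theta)>\Phi^0(t)\},\qquad
\kappa^*=\inf_{\theta\in S}\ \sup_{\theta'\notin S}\ \frac{W(\theta')-W(\theta)}{\Phi^0(\theta)-\Phi^0(\theta')}.$$
Here $\inf\emptyset=\infty$, and $\kappa^*$ may be nonpositive. Equations (3) and (4) give $D$ explicitly.

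**Theorem 6.** *Let each label have any of the three types.*

*(a) If $\kappa<\kappa^*$, then $\hat\theta>t$ and $\Phi^0(\hat\theta)\le\Phi^0(t)$. If $\kappa>\kappa^*$, then $\Phi^0(\hat\theta)>\Phi^0(t)$.*

*(b) Suppose that $\Phi^0$ is single-peaked. If $D\ge0$, then $\hat\theta>t$ for every $\kappa$. If $D<0$, then $\kappa^*<\infty$, and $\varphi<\hat\theta<t$ for every $\kappa>\kappa^*$.*

*(c) Suppose also that both labels are of Type 1 and that $\kappa\ne\kappa^*$. If $\hat\theta<t$, then (ii) is reversed, and so is (iii) when $t\le\mu^1$. If $t\ge\mu^0+r^0$ and $S\subseteq(-\infty,\mu^1]$, then (i)–(iv) hold together if and only if $D\ge0$ and $\kappa>\kappa^*$.*

For single-peaked $\Phi^0$ there are thus three regimes:

| Regime | Threshold | Improvement by the unqualified |
|---|---|---|
| $\kappa<\kappa^*$ | rises | does not rise |
| $\kappa>\kappa^*$, $D\ge0$ | rises | rises |
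| $\kappa>\kappa^*$, $D<0$ | falls | rises |

The third regime agrees qualitatively with the FICO experiments in [AN]. At very low qualification rates, those experiments show a lower strategic threshold, more improvement and manipulation by the unqualified, and less of both by the qualified.

Within the symmetric class of [AN], the exact condition on the supports for conclusion (i) is a single inequality.

**Corollary 7.** *Fix costs and boosts for which the unqualified are of Type 1 or 2 and $r^0<\underline b_I^0$. Fix bounded supports whose midpoints $\mu^y$ satisfy (1). Then (i) holds for all continuous symmetric unimodal densities with these supports, and for all parameters, if and only if*
$$\overline x^0-\underline x^0\le \underline b_I^0+r^0 .$$

### 6.1 Effects of fairness interventions

Corollary 9 of [AN] considers a fairness constraint that lowers the disadvantaged group's threshold and thereby reduces its improvement. When $\Phi^0$ is single-peaked, the sign of $D$ determines whether a non-strategic firm has this effect on unqualified agents. If $D\ge0$, any reduction of $t$ weakly lowers $\Phi^0$. If $D<0$, a reduction to any point of $[\varphi,t)$ strictly raises it. By Lemma 3(b), a small reduction also raises $\Phi^0$ for a strategic firm in the third regime.

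## 7 A Numerical Example

We show that the hypotheses of Proposition 8 of [AN] do not imply its conclusions. Let
$$G^0(x)=\max\{0,1-|x-1|\},\qquad G^1(x)=G^0(x-1.9).$$
Take $\alpha=1/2$ and $u_+=u_-$, so that $\lambda=\kappa=1$ and $t=1.95$. Let $C_M=0.1$ and $C_I=0.2$. For both labels, let the manipulation boost be uniform on $[0,0.2]$ and the improvement boost be uniform on $[1.1,2.35]$. Both labels are then of Type 1, with $r=0.02$, $L=0.18$ and $e=2.1$. (Adding 10 to all features and thresholds avoids the truncation at zero in [AN] and changes nothing else.)

The densities are symmetric, satisfy (1), and have a strictly increasing likelihood ratio on their overlap. The five further conditions of Proposition 8 also hold:

| Condition, in our notation | Values |
|---|---|
| $\underline x^1\ge\mu^0+\underline b_M$ | $1.9\ge1$ |
| $\overline x^0-\underline x^0<e-r$ | $2<2.08$ |
| $\underline x^1-\underline x^0>L$ | $1.9>0.18$ |
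| $\overline x^0+r<\mu^0+\underline b_I^0<\mu^1$ | $2.02<2.1<2.9$ |
| $\overline x^0+L<\mu^1+\underline b_M$ | $2.18<2.9$ |

For $\theta\in[1.1,2.02]$, direct integration gives
$$\Phi^0(\theta)=1-\frac{(2.02-\theta)^2}{2}-\frac{(\theta-1.1)^3}{7.5}.$$
Thus $\Phi^0(1.9)>0.9245$ and $\Phi^0(1.95)<0.9157$. By Lemma 2(b), $\Phi^0$ is therefore nonincreasing beyond $1.95$, and
$$V(\theta)\le1+\Phi^0(\theta)<1.9157\qquad\text{for all }\theta\ge t.$$
On the other hand, $A(1.9)=1$ and $F(1.9)\le\int_{1.88}^2G^0=0.0072$. Hence $V(1.9)>1.9173$, and so $\hat\theta<t$.

Lemma 3(a) gives $\hat\theta>\mu^0+r$. Lemma 2(a) then shows that (ii), (iii) and the case $y=1$ of (iv) are strictly reversed as well. The argument in [AN] places the maximum of $\Phi^0$ at or beyond $\overline x^0+r$, and that step fails here.

## 8 Conclusion and Future Work

For Types 1 and 3 with single-peaked impact curves, we characterized when anticipating strategic behavior has all four effects described in [AN], for every qualification rate and all payoffs. For fixed parameters and all three types, we determined the direction of the threshold and of improvement by unqualified agents, except at the critical ratio.

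We do not have an exact criterion for (ii) and (iii) under Type 2 responses, where the manipulation curves can have two peaks. It also remains open to characterize all four effects when a fairness constraint couples the thresholds of two groups.

## Appendix A: Supplementary Material

### A.1 Proofs for Section 4

#### Proof of Lemma 2

Write $G=G^y$, $\mu=\mu^y$ and $k=p\,\mathbf 1_{(s,e)}$. Part (a) follows by applying the unimodality of $G$ inside the integral $K(\theta)=\int_s^eG(\theta-d)p(d)\,\mathrm dd$.

For (b), suppose that $K(\theta)>0$, $K'(\theta)\le0$ and $\theta'>\theta$. Note that $\theta-s>\underline x^y$.

*Case 1: $G$ is strictly log-concave.* Suppose first that $\theta'-s<\overline x^y$. By (3) and (4), for $z\in[\theta,\theta']$,
$$\frac{K'(z)}{G(z-s)}=\int\Big(1-\frac{G(z-d)}{G(z-s)}\Big)\mathrm d\nu(d).$$
Each ratio inside the integral is nondecreasing in $z$, and strictly increasing once positive. Since $K'(\theta)\le0$, the ratios at $z=\theta$ are positive on a set of positive $\nu$-measure. Hence $K'(\theta')<0$.

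If $\theta'-s\ge\overline x^y$, then $K'(\theta')=-\int G(\theta'-d)\,\mathrm d\nu(d)\le0$. Suppose also that $\theta'\le\overline x^0$. Then $G(\theta-s)>0$, so again $G(\theta-d)>0$ on a set of positive $\nu$-measure. On that set $G(\theta'-d)>0$, and the inequality is strict.

*Case 2: $p$ is log-concave.* We use the last expression in (3). It shows that $\theta-s>\mu$, since otherwise $K(\theta)>0$ would force $K'(\theta)>0$. If $\theta'-e\ge\mu$, it gives $K'(\theta')\le0$ directly, with strict inequality when $\theta'\le\overline x^0$.

Otherwise, $\gamma=k(\theta'-\mu)/k(\theta-\mu)$ is positive and finite. Since $k$ is log-concave, the function
$$h(x)=k(\theta'-x)-\gamma k(\theta-x)$$
is nonpositive for $x<\mu$ and nonnegative for $x>\mu$. Therefore
$$K'(\theta')-\gamma K'(\theta)=\int h\,\mathrm dG\le0 .$$
Moreover, $h>0$ on $(\theta-s,\theta'-s)$. When $\theta'\le\overline x^0$, the density $G$ strictly decreases on this interval, so the inequality is strict. ∎

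### A.2 Proofs for Section 5

#### Proof of Lemma 3

Write $r,e,f,i$ for $r^0,e^0,f^0,i^0$. Fix $\theta\le\theta'\le t+\underline b_M$. We treat increments and derivatives together:

- If $\theta<\theta'$, let $\delta K=K(\theta')-K(\theta)$ and $g^y(d)=\int_{\theta-d}^{\theta'-d}G^y$.
- If $\theta=\theta'$, let $\delta K=K'(\theta)$ and $g^y(d)=G^y(\theta-d)$.

In both cases, (3) gives $\delta(G^y*k)=\int g^y\,\mathrm dk$. We claim that
$$\delta\Phi^0\ge0\ \Longrightarrow\ \delta V\ge0,\ \text{with strict inequality if }\theta'>\underline x^0+\underline b_M. \tag{6}$$

*Step 1: properties of $g^0$ and $g^1$.* First, $g^0$ is nondecreasing and then nonincreasing. This is immediate if $\theta=\theta'$. Otherwise, its derivative $G^0(\theta-d)-G^0(\theta'-d)$ is nonnegative for $d\le\theta-\mu^0$, nonpositive for $d\ge\theta'-\mu^0$, and nonincreasing in between.

Second,
$$g^1(d)g^0(r)\le g^0(d)g^1(r)\qquad\text{for }d\ge r. \tag{7}$$
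Indeed, Assumption 1 gives $G^1(x)G^0(x')\le G^0(x)G^1(x')$ for $x<x'$. This proves (7) when $\theta=\theta'$. Integrating it proves (7) when the two integration intervals are disjoint. If they overlap, split their union into three consecutive intervals, expand both products, and compare term by term.

Third, let $H=g^0-\lambda g^1$. We have $G^0\ge\lambda G^1$ on $(-\infty,t]$, with strict inequality on $(\underline x^0,t)$. Hence $H\ge0$ on $[\underline b_M,\infty)$, and
$$J:=\int_0^rH(d)\tau_M(d)\,\mathrm dd\ge0 .$$
If $\theta'>\underline x^0+\underline b_M$, then $H>0$ just to the right of $\underline b_M$, and so $J>0$.

*Step 2: reduction to a common response.* Write $V=V_0+\lambda G^1*(a^1-a^0)$, where
$$V_0=-(G^0-\lambda G^1)*f+\lambda G^1*i+\kappa\Phi^0 .$$
If $p_I^0=p_I^1$, the extra term vanishes. Otherwise $t\le\mu^1$, and (2) shows that the extra term is nondecreasing on $(-\infty,t+\underline b_M]$. In either case $\delta V\ge\delta V_0$.

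*Step 3: the comparison.* In Type 3, $f$ is nonincreasing and $i=0$. Thus $\delta V_0=-\int H\,\mathrm df\ge J$.

In Types 1 and 2, $f$ drops by $p_M(r)$ at $r$. Its only increase is a jump of size $q$ at $e$, where $q=0$ in Type 1 and $q=p_M(e)$ in Type 2. Hence
$$-\int H\,\mathrm df\ge J+p_M(r)H(r)-qH(e). \tag{8}$$
Let $\ell=\lambda g^1(r)/g^0(r)\in[0,1]$. If $g^0(r)=0$, then $\theta'-r\le\underline x^0$, so both $g^y$ vanish on $[r,\infty)$, and we set $\ell=0$.

By (7), the function $\eta=\ell g^0-\lambda g^1$ is nonnegative on $[r,\infty)$, and $\eta(r)=0$. Apply (4) to $i$. The atom of $\nu$ at $e$ has mass $p_I^0(e)\ge q$, so
$$\lambda\int g^1\,\mathrm di=\ell\,\delta\Phi^0+\int\eta\,\mathrm d\nu\ \ge\ \ell\,\delta\Phi^0+q\,\eta(e). \tag{9}$$
Since $H=(1-\ell)g^0+\eta$, the terms in $\eta(e)$ cancel when we add (8) and (9). We obtain
$$\delta V_0\ge J+(1-\ell)\big[p_M(r)g^0(r)-q\,g^0(e)\big]+(\kappa+\ell)\,\delta\Phi^0 .$$

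Suppose that $\delta\Phi^0\ge0$. If $g^0(e)>g^0(r)$, then Step 1 would give $g^0\ge g^0(r)$ on $[r,e]$, and (4) would give $\delta\Phi^0<0$. Thus $g^0(e)\le g^0(r)$. As $q\le p_M(r)$, the bracket is nonnegative. Hence $\delta V_0\ge J$, which proves (6).

*Step 4: conclusion.* Let $\theta_1=\min\{t+\underline b_M,\mu^0+r\}$, which exceeds $\underline x^0+\underline b_M$. By Lemma 2(a) and (6), $V'\ge0$ on $(-\infty,\theta_1]$ and $V'(\theta_1)>0$. At all large thresholds, $V\ge(\lambda G^1-G^0)*a^0\ge0$, and $V$ tends to $0$ at $+\infty$. The maximizers of $V$ therefore form a nonempty closed subset of $(\theta_1,\infty)$. This proves (a).

Part (b) follows from (6) with $\theta=\hat\theta$, because optimality rules out $\delta V>0$.

For (c), consider thresholds in $[\overline x^0+r,\infty)$. Every unqualified agent is then at distance greater than $r$. So on this range $F=0$ and $\Phi^0$ is nonincreasing. It follows that $V(\theta)\le V(\theta_+)$ for all $\theta\ge\theta_+$, and hence $\hat\theta\le\theta_+$. ∎

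### A.3 Proofs for Section 6

#### Proof of Theorem 4

*Sufficiency.* Assume that $O$ is bounded and that (C1) and (C2) hold. Let $K\in\{\Psi^1,\Phi^0,\Phi^1\}$.

We first show that $K'>0$ at every $\theta<\overline x^0$ with $K(\theta)>0$. Otherwise, single-peakedness gives $K'(\overline x^0)<0$ and $K'\le0$ beyond $\overline x^0$, which contradicts (C2). Thus $K$ is nondecreasing up to $\overline x^0$, and strictly increasing there where positive. Single-peakedness and (C2) also give $K\ge K(\overline x^0)$ on $[\overline x^0,\theta_+]$.

In particular, $(\Phi^0)'\ge0$ on $(-\infty,t]$, so Lemma 3(b) gives (i). By Lemma 3(c), $\hat\theta\le\theta_+$. Therefore
$$K(\hat\theta)\ge K(\min\{\hat\theta,\overline x^0\})\ge K(t),$$
and the second inequality is strict if $K(t)>0$. This proves (iv). It also proves (iii), since $\Psi^1(t)>0$.

If $t\ge\psi$, then (ii) follows from (i) and $t<\overline x^0$. If $t<\psi$, then (5) and (C1) give $\hat\theta>\theta_-\ge\psi$, and
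$$\Psi^0(\hat\theta)\le\Psi^0(\theta_-)\le\Psi^0(\underline x^1)<\Psi^0(t).$$

*Necessity.* Assume that (i)–(iv) hold for all $(t,\kappa)$. Conclusions (i) and (iii) force every $t\in O$ to lie below the peak of $\Psi^1$. Hence $\overline x^0<\infty$. Conclusions (i) and (ii) force $\hat\theta>\psi$. By Lemma 3(c), $\hat\theta$ thus always lies in the compact interval $[\psi,\theta_+]$.

*The upper extreme.* Let $t\uparrow\overline x^0$, so that $\lambda\to0$, and take $\kappa=\lambda^2$. From $V(\hat\theta)\ge V(\theta_+)\ge\lambda A(\theta_+)$ we get
$$F(\hat\theta)\le\lambda+\lambda^2,\qquad A(\hat\theta)\ge A(\theta_+)-\lambda .$$
Any limit point $z$ of $\hat\theta$ therefore has $F(z)=0$, which means $z\ge\overline x^0+r^0$. It also has $A(z)\ge A(\theta_+)$ and $z\le\theta_+$. By the definition of $\theta_+$, we conclude that $\hat\theta\to\theta_+$. Passing to the limit in (iii) and (iv) gives (C2).

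In particular, $\Psi^1(\theta_+)\ge\Psi^1(\overline x^0)>0$, which implies
$$\theta_+<\overline x^1+r^1. \tag{10}$$

*The lower extreme.* Let $t\downarrow\underline x^1$, where for now $\underline x^1$ may be $-\infty$. Then $\lambda\to\infty$. Take $\kappa=1$. Since $V$ tends to $\lambda-1$ at $-\infty$, we have $V(\hat\theta)\ge\lambda-1$, and so $A(\hat\theta)\ge1-2/\lambda$. Every limit point $z\in[\psi,\theta_+]$ of $\hat\theta$ therefore has $A(z)=1$.

Suppose that $z>\underline x^1+\underline b_M$. By (10), the interval $(z-r^1,z-\underline b_M)$ then contains a positive mass of qualified agents. At threshold $z$, these agents manipulate and fail with positive probability, contradicting $A(z)=1$. Hence
$$z\le\underline x^1+\underline b_M. \tag{11}$$
In particular, $\underline x^1$ is finite and $O$ is bounded. There are now two cases.

- If $\varphi\ge\underline x^1+\underline b_M$, then (5) and (11) give $\hat\theta\to\theta_-$. Passing to the limit in $\hat\theta>\psi$ and in (ii) gives (C1).
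- If $\varphi<\underline x^1+\underline b_M$, fix $t$ and let $\kappa\to\infty$ instead. By (5), $\hat\theta>\varphi$. By optimality, $\Phi^0(\hat\theta)\ge\Phi^0(\varphi)-(\lambda+1)/\kappa$. Since $\varphi$ is the largest maximizer, $\hat\theta\to\varphi=\theta_-$. Thus $\theta_-\ge\psi$ and $\Psi^0(\theta_-)\le\Psi^0(t)$. Letting $t\downarrow\underline x^1$ gives (C1).

The bounds on $\hat\theta$ in the theorem follow from (i), (5) and Lemma 3(c). The limits above show that both $\theta_-$ and $\theta_+$ are approached. ∎

By (11) and (2), some parameters give $t<\hat\theta<\underline x^1+r^1$. For these, no qualified agent improves under either firm. This is why (iv) needs its proviso.

#### Proof of Corollary 5

Let $z=\overline x^0+r^0$, and let $\mathbb G^y$ be the distribution function of $G^y$. The rejection rate $1-A=G^1*(1-a^1)$ is nondecreasing up to $\mu^1$. For $\theta\ge\mu^1$,
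$$1-A(\theta)\ge\mathbb G^1(\mu^1-e^1)\ge\mathbb G^1(z)\ge1-A(z).$$
Hence $\theta_+=z$.

For $\theta\le z$, we have $\Phi^0(\theta)=0$ in Type 3 and $\Phi^0(\theta)=\mathbb G^0(\theta-r^0)$ in Type 1. In both cases $\Phi^0$ is nondecreasing there, so Lemma 3 gives
$$\mu^0+r^0<t<\hat\theta\le z\le\mu^1 .$$
This proves (i), and the formula for $\Phi^0$ gives (iv) for $y=0$. The other conclusions follow from Lemma 2(a). ∎

#### Proof of Theorem 6

(a) If $\kappa>\kappa^*$, then some $\theta\in S$ satisfies $V(\theta)>V(\theta')$ for all $\theta'\notin S$. Every maximizer therefore lies in $S$. If $\kappa<\kappa^*$, then each $\theta\in S$ is strictly worse than some $\theta'\notin S$, so no maximizer lies in $S$.

It remains to show that $\hat\theta>t$ when $\kappa<\kappa^*$. If $\hat\theta<t$, then Lemma 3(b) gives $\hat\theta\in S$, a contradiction.

Suppose that $\hat\theta=t$. Then $V'(t)=0$, and $D<0$ by Lemma 3(b). Choose $\tilde\kappa\in(\kappa,\kappa^*)$ and let $\tilde V=V+(\tilde\kappa-\kappa)\Phi^0$. Outside $S$ we have $\tilde V\le\tilde V(t)$, and all maximizers of $\tilde V$ lie outside $S$. So $t$ maximizes $\tilde V$. This is impossible, because $\tilde V'(t)=(\tilde\kappa-\kappa)D<0$.

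(b) Let $D\ge0$. If $(\Phi^0)'$ were negative at some $\theta<t$, single-peakedness would give $D<0$. Thus $(\Phi^0)'\ge0$ on $(-\infty,t]$, and Lemma 3(b) gives $\hat\theta>t$.

Let $D<0$. Then $S$ is a nonempty subset of $(-\infty,t)$. For fixed $\theta\in S$, the denominators in the definition of $\kappa^*$ are at least $\Phi^0(\theta)-\Phi^0(t)>0$, and $W$ is bounded. Hence $\kappa^*<\infty$. For $\kappa>\kappa^*$, part (a) gives $\hat\theta<t$, and then (5) gives $\hat\theta>\varphi$.

(c) If $\hat\theta<t$, then $\hat\theta>\mu^0+r^0$ by Lemma 3(a). The two reversals follow from Lemma 2(a).

Now let $t\ge\mu^0+r^0$ and $S\subseteq(-\infty,\mu^1]$. Then $\Phi^0(t)>0$. By (a) and (b), conclusion (i) and the case $y=0$ of (iv) hold together exactly when $D\ge0$ and $\kappa>\kappa^*$. In that case $\mu^0+r^0\le t<\hat\theta\le\mu^1$, and Lemma 2(a) gives the remaining conclusions. ∎

#### Proof of Corollary 7

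Write $r=r^0$, $b=\underline b_I^0$ and $w=(\overline x^0-\underline x^0)/2$. The measure $\nu$ associated with $i^0$ in (4) is supported on $[b,\infty)$.

Suppose that $2w\le b+r$. For $\theta\le\overline x^0$ and $d\ge b$, the midpoint of $\theta-d$ and $\theta-r$ is at most $\mu^0$. Symmetry and unimodality give $G^0(\theta-r)\ge G^0(\theta-d)$. Thus $(\Phi^0)'(\theta)\ge0$ by (3) and (4), and Lemma 3(b) gives (i).

Suppose instead that $2w>b+r$. Choose $v$ with $(b-r)/2<v<w-r$, put $z=\mu^0+v+r<\overline x^0$, and choose $t\in O$ with $t>z$.

First let $G^0$ be uniform on $[\mu^0-v,\mu^0+v]$. Then $\Phi^0(z+h)$ is the average of $i^0$ over $[r+h,r+h+2v]$. The kernel $i^0$ is nonincreasing on $(r,\infty)$, equals $1$ on $(r,b)$, and is below $1$ beyond $b$. Since $r+2v>b$, it follows that
$$\Phi^0(z)>\sup_{\theta\ge t}\Phi^0(\theta).$$
As $0\le i^0\le1$, this strict inequality survives a small $L^1$ perturbation of $G^0$. We may therefore take $G^0$ continuous, symmetric and unimodal, with the prescribed support. By (1), Assumption 1 then holds with any continuous symmetric unimodal $G^1$ on its prescribed support.

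Since $W$ is bounded, $V(z)>\sup_{\theta\ge t}V(\theta)$ for all large $\kappa$. For these parameters, (i) fails. ∎
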